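\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}

\title{Which bounded control sets force the Goh and Legendre--Clebsch conditions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider control-affine problems with $C^3$ vector fields, a bounded control set $U$ and a general target. For every such $U$ and every $u_0\in U$, we characterize the Goh and Legendre--Clebsch conditions that are necessary, in all these problems, where an $L^1$-local minimizer takes the value $u_0$. For the Legendre--Clebsch condition the criterion is a second order flatness of the convex hull of $U$. For the Goh condition it is the failure of an isoperimetric inequality, which reduces to a test on triangles when there are at most three controls. Both conditions can be necessary at extreme points. A Goh condition can be necessary for a pair of directions one of which carries no Legendre--Clebsch condition.
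\end{abstract}

\section{Introduction}

For the minimum problem
\[
(P)\qquad \min\Psi(x(T)),\qquad \dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\quad u(t)\in U,\quad x(0)=\hat x,\quad x(T)\in\mathfrak T,
\]
the adjoint arc $p$ of an optimal process $(\bar u,\bar x)$ can often be chosen so that the Goh and Legendre--Clebsch conditions
\begin{equation}\label{classical}
p(t)\cdot[g_i,g_j](\bar x(t))=0,\qquad p(t)\cdot\Big[g_i,\Big[f+\sum_l\bar u^l(t)g_l,\,g_i\Big]\Big](\bar x(t))\ge0
\end{equation}
hold together with the Maximum Principle. The classical hypothesis is that $\bar u(t)$ is interior to $U$ \cite{Goh,Krener,AS}. Polyhedral constraints are treated in \cite{AG,ABDL,FT}. Frankowska and Tonon \cite{FT} also treat smooth boundaries, when the extremal is assumed to be singular and the control locally Lipschitz. Angrisani and Rampazzo \cite{AR} allow any set $U$ and ask that $\bar u$ be \emph{balanced} in the relevant directions: $U$ must contain a point on each side of $\bar u(t)$ along the line $\bar u(t)+\R\mathbf e_i$, and likewise for $\mathbf e_j$.

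Balancedness involves only the position of the control in $U$. We ask for the weakest hypothesis of this kind:
\begin{quote}
\emph{Given $U$ and $u_0\in U$, which of the conditions \eqref{classical} are necessary on $\{t:\bar u(t)=u_0\}$, whatever the vector fields, the cost and the target?}
\end{quote}
We answer this for all bounded sets $U$, for $C^3$ vector fields and $L^1$-local minimizers. We know of no earlier characterization of this kind. Put $K=\cco U-u_0$.

The Legendre--Clebsch condition in a direction $w$ is necessary exactly when $\dist(\pm a_kw_k,K)=o(a_k^2)$ for some $a_k\downarrow0$ and $w_k\to w$. The $(i,j)$-Goh condition is necessary exactly when there are paths with velocities in $K$ whose $(i,j)$-area dominates their other areas, their squared $L^2$ norm, and the gap between their end-points. For $m=2$ this just means $0\in\operatorname{int}K$. For $m=3$ there is more: at the origin, which is an extreme point of
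\begin{equation}\label{Uab}
U_{\alpha,\beta}=\big\{u\in\R^3:\ |u^1|^\alpha+\max(-u^2,0)^\beta\le u^3\le1,\ u^2\le1\big\},\qquad\alpha,\beta>1,
\end{equation}
the $(1,2)$-Goh condition is necessary if and only if
\begin{equation}\label{hyp}
\alpha>2\quad\text{and}\quad(\alpha-1)(2\beta-3)>1.
\end{equation}

Our paths extend the \emph{variation builders} of \cite{AR}, whose name we keep. The second order expansion that we use is Goh's transformation, and the final step is the usual set-separation argument. For smooth boundaries, the role of flat directions corresponds to the classical conditions on the kernel of $\partial^2H/\partial u^2$; see \cite{AS,Aronna}. Auxiliary problems on closed curves with constrained velocity appear in Dmitruk's conditions for a Pontryagin minimum \cite{Dmitruk}, where they govern the third variation. Interpolation inequalities like the one behind \eqref{hyp} are a known tool in controllability \cite{BM}.

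The main difficulty is that a general builder is not self-similar. It cannot be shrunk to an instant, and it may sweep large areas which cancel only at the end. We average over its time translations instead, and recover a single variation from the average by B\'ar\'any's colourful Carath\'eodory theorem \cite{Barany}.

Section \ref{main} contains the statements and examples. Sections \ref{var}--\ref{proofvar} construct the variations. Section \ref{proofmain} proves the higher order principle and its converse, and Section \ref{geometry} proves the explicit criteria.

\subsection{Remarks on the notation}

\textbf{Lie brackets.} We set $[X,Y]=DY\,X-DX\,Y$ and $g_w=\sum_iw^ig_i$. For a bivector $B=\sum_{i<j}B^{ij}\mathbf e_i\wedge\mathbf e_j\in\Lambda^2\R^m$ we set $[g,g]_B=\sum_{i<j}B^{ij}[g_i,g_j]$, so that $[g,g]_{v\wedge w}=[g_v,g_w]$.

\smallskip\noindent\textbf{Convex sets.} A \emph{body} is a compact convex set $K\subset\R^m$ containing $0$; its interior may be empty. We write $d_K=\dist(\cdot,K)$ and $K^\delta=\{d_K\le\delta\}$. The largest subspace contained in the closed cone generated by $K$ is denoted by $L_K$. This cone is the sum of $L_K$ and a pointed closed cone in $L_K^\perp$, so there is $\nu_K\in\R^m$ with
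\begin{equation}\label{nu}
\nu_K\cdot v\ge\dist(v,L_K)\qquad\forall v\in K.
\end{equation}

\noindent\textbf{Areas.} The area of a Lipschitz path $y$ in $\R^m$ is $\A(y)=\frac12\int y\wedge\dot y\,dt\in\Lambda^2\R^m$. A \emph{loop} is a Lipschitz path vanishing at both ends of its interval. It is \emph{carried by} a set $S$ if $\dot y=0$ a.e.\ outside $S$. Lebesgue measure is written $|S|$, and the constant $C$ may change from line to line.

\section{The main results}\label{main}

In $(P)$ we assume that $f,g_1,\dots,g_m$ are $C^3$ vector fields on $\R^n$, that $\Psi$ is of class $C^1$, that $U\subset\R^m$ is bounded, and that $\mathfrak T\subset\R^n$ is arbitrary. Controls are measurable. A feasible process $(\bar u,\bar x)$ is a \emph{local minimizer} if it minimizes the cost among the feasible processes whose control is close to $\bar u$ in $L^1$.

A \emph{Boltyanski cone} to $\mathfrak T$ at $\bar x(T)$ is a set $\mathcal C=\ell(\mathcal C_0)$, where $\mathcal C_0$ is a convex cone in some Euclidean space, $\ell$ is linear, and there is a continuous map $\Theta$ from a neighbourhood of $0$ in $\mathcal C_0$ into $\mathfrak T$ with $\Theta(\gamma)=\bar x(T)+\ell\gamma+o(|\gamma|)$. Let $\mathcal C^\circ=\{\xi:\xi\cdot c\le0\ \forall c\in\mathcal C\}$. Put
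\[
H(x,p,u)=p\cdot(f+g_u)(x),\qquad F_t=f+g_{\bar u(t)}.
\]
A \emph{multiplier} is a pair $(p,\lambda)$, with $p$ absolutely continuous and $\lambda\ge0$, such that
\begin{itemize}
\item[\bf i)] $(p,\lambda)\ne(0,0)$;
\item[\bf ii)] $\dot p(t)=-p(t)\,DF_t(\bar x(t))$ for a.e.\ $t$;
\item[\bf iii)] $p(T)\in-\lambda\nabla\Psi(\bar x(T))-\mathcal C^\circ$;
\item[\bf iv)] $H(\bar x(t),p(t),\bar u(t))=\max_{u\in U}H(\bar x(t),p(t),u)$ for a.e.\ $t$.
\end{itemize}

\begin{definition}
Let $K$ be a body. The control $\bar u$ is \emph{$K$-balanced at $t$} if $\bar u(t)+K\subset\cco U$. The measurable set of such $t$ is denoted by $S_K$.
\end{definition}

\begin{definition}\label{defG}
A \emph{$K$-builder} is a Lipschitz path $\Gamma:[0,1]\to\R^m$ with $\Gamma(0)=0$ and $\dot\Gamma\in K$ a.e. Its \emph{defect} is
\[
\D(\Gamma)=|\Gamma(1)|+\int_0^1|\Gamma|^2dt.
\]
A \emph{scale} is a sequence $\rho=(\rho_k)$ of positive numbers tending to $0$. We set
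\begin{align*}
\G_\rho(K)&=\big\{B\in\Lambda^2\R^m:\ \A(\Gamma_k)=\rho_kB+o(\rho_k),\ \D(\Gamma_k)=o(\rho_k)\text{ for some $K$-builders }\Gamma_k\big\},\\
\F_\rho(K)&=\big\{w\in\R^m:\ d_K(\sqrt{\rho_k}\,w_k)+d_K(-\sqrt{\rho_k}\,w_k)=o(\rho_k)\text{ for some }w_k\to w\big\}.
\end{align*}
Their unions over all scales are denoted by $\G(K)$ and $\F(K)$.
\end{definition}

The builder $t\mapsto\Gamma(1)-\Gamma(1-t)$ has area $-\A(\Gamma)$ and defect at most $C\D(\Gamma)$. Hence $\G_\rho(K)=-\G_\rho(K)$, and both $\G(K)$ and $\F(K)$ are stable under multiplication by real numbers.

\begin{theorem}[A higher order maximum principle]\label{direct}
Let $(\bar u,\bar x)$ be a local minimizer of $(P)$, let $\mathcal C$ be a Boltyanski cone to $\mathfrak T$ at $\bar x(T)$, and let $\rho$ be a scale. There is a multiplier $(p,\lambda)$ such that, for every body $K$ and a.e.\ $t\in S_K$,
\begin{itemize}
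\item[\bf v)] $p(t)\cdot[g,g]_B(\bar x(t))=0$ for all $B\in\G_\rho(K)$;
\item[\bf vi)] $p(t)\cdot[g_w,[F_t,g_w]](\bar x(t))\ge0$ for all $w\in\F_\rho(K)$.
\end{itemize}
\end{theorem}

\begin{theorem}[Converse]\label{converse}
Let $U$ be bounded, $u_0\in U$ and $K=\cco U-u_0$. Suppose that $B\notin\G(K)$, respectively $w\notin\F(K)$. There is a problem $(P)$ with control set $U$, polynomial vector fields, a linear cost, and a closed convex cone as target, with the following properties. The process $(\bar u,\bar x)\equiv(u_0,0)$ is a global minimizer, and every multiplier relative to $\mathcal C=\mathfrak T$ satisfies, for all $t$,
\[
p(t)\cdot[g,g]_B(0)\ne0,\qquad\text{respectively}\qquad p(t)\cdot[g_w,[F_t,g_w]](0)<0.
\]
In the second case, and in the first if $m\le3$, one can arrange that the target is a subspace and that all multipliers have $\lambda>0$.
\end{theorem}

Call a condition \emph{necessary at $(U,u_0)$} if, for every problem $(P)$ with control set $U$, every local minimizer and every Boltyanski cone, some multiplier satisfies it a.e.\ on $\{\bar u=u_0\}$. The two theorems answer our question.

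\begin{corollary}
Let $U$ be bounded, $u_0\in U$ and $K=\cco U-u_0$. The Goh condition for $B$ is necessary at $(U,u_0)$ if and only if $B\in\G(K)$. The Legendre--Clebsch condition for $w$ is necessary at $(U,u_0)$ if and only if $w\in\F(K)$.
\end{corollary}

The set $\F(K)$ can be read off from $K$. The next results serve to compute $\G(K)$.

\begin{proposition}[Flat subspaces]\label{flat}
Let $K$ be a body and $E\subset\R^m$ a subspace.
\begin{itemize}
\item[\rm(a)] If $d_K(v)=o(|v|^2)$ as $v\to0$ in $E$, then $\Lambda^2E\subset\G_\rho(K)$ and $E\subset\F_\rho(K)$ for every scale $\rho$.
\item[\rm(b)] If some $\nu\in\R^m$ satisfies $\nu\cdot v\ge\dist(v,E)^2$ on $K$, then $\dist(\A(\Gamma),\Lambda^2E)\le C\D(\Gamma)$ for all $K$-builders, $\G(K)\subset\Lambda^2E$, and $\F(K)\subset E$. By \eqref{nu}, this always applies to $E=L_K$.
\end{itemize}
\end{proposition}

\begin{theorem}[The triangle test]\label{triangle}
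Let $K\subset\R^m$ be a body, with $m$ arbitrary. Then $\G(K)\ne\{0\}$ if and only if there are $v_k,w_k\in K$ with $v_k\wedge w_k\neq0$ and $\tau_k\in(0,1]$ such that
\begin{equation}\label{T}
\frac{\tau_k^3|v_k|^2+\tau_k^2|v_k+w_k|^2+d_K\big(-\tau_k(v_k+w_k)\big)}{\tau_k^2\,|v_k\wedge w_k|}\longrightarrow0.
\end{equation}
In that case every cluster point of $v_k\wedge w_k/|v_k\wedge w_k|$ belongs to $\G(K)$.
\end{theorem}

This determines $\G(K)$ whenever $m\le3$. If $\dim L_K\le1$, then $\G(K)=\{0\}$. If $\dim L_K=m$, then $0\in\operatorname{int}K$ and $\G(K)=\Lambda^2\R^m$. If $\dim L_K=2$, then $\G(K)$ is the line $\Lambda^2L_K$ when \eqref{T} can be achieved, and $\{0\}$ otherwise.

\begin{proposition}\label{threshold}
For $K=U_{\alpha,\beta}$ as in \eqref{Uab}, one has $\G(K)=\R\,\mathbf e_1\wedge\mathbf e_2$ if \eqref{hyp} holds, and $\G(K)=\{0\}$ otherwise. If $\beta\le2$, then $\mathbf e_2\notin\F(K)$.
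\end{proposition}

\begin{remark}
If $U$ is unbounded and $\bar u$ is bounded, Theorem \ref{direct} applies to $U\cap\{|u|\le R\}$ for large $R$. The normalized multipliers that it provides form a decreasing family of nonempty compact sets, so one of them serves for all $R$. Taking $K=\operatorname{co}\{\pm a\mathbf e_i,\pm a\mathbf e_j\}$ with $a>0$ rational, we recover the Goh condition of \cite{AR} for bounded controls and $C^3$ fields; less regularity is assumed there. Likewise {\bf vi)} extends the step 3 condition of \cite{AR} to every $m$. That condition is printed there with the opposite sign, but the example $\min\int x^2$, $\dot x=u$ confirms the sign in {\bf vi)}. No step 2 condition needs separate proof: for $w\in L_K$, {\bf iv)} gives $p\cdot g_w=0$ a.e.\ on $S_K$, and differentiation gives $p\cdot[F_t,g_w]=0$ a.e.\ on $S_K$.
\end{remark}

\begin{example}
If $U$ is finite or a polytope, both parts of Proposition \ref{flat} apply to $E=L_K$, the direction of the smallest face of $\cco U$ containing $u_0$. Thus $\G(K)=\Lambda^2L_K$ and $\F(K)=L_K$.

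Now let $U=\{\sum_i|u^i|^\alpha\le1\}$, with $1<\alpha<\infty$, and let $u_0\in\partial U$. Put $E=\operatorname{span}\{\mathbf e_i:u_0^i=0\}$ if $\alpha>2$, and $E=\{0\}$ otherwise. Then $d_K(v)=O(|v|^\alpha)$ on $E$, so (a) applies. On $[-1,1]$ the function $|s|^\alpha$ exceeds its tangent at $u_0^i$ by at least $c(s-u_0^i)^2$, with $c>0$, whenever $\mathbf e_i\perp E$. So (b) applies with $\nu$ an inner normal. Hence $\G(K)=\Lambda^2E$ and $\F(K)=E$. In particular the $(1,2)$-Goh condition is necessary at the point $\mathbf e_3$ of the unit ball of $\ell^4$, a strictly convex set.
\end{example}

\subsection{A worked example}

For $M>0$, minimize $x_3(1)$ subject to $x(0)=0$, $x_1(1)=x_2(1)=0$ and
\[
\dot x_1=u^1,\qquad\dot x_2=u^2,\qquad\dot x_3=M\big(x_1^2+x_2^2+u^3\big)-x_1u^2.
\]
If $U=\{|u^1|^4+|u^2|^2\le u^3\le1\}$ and $M\ge\frac12$, then $\dot x_3\ge0$, so $\bar u=0$ is a global minimizer.

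Now flatten one side of $U$, replacing it by $U_{4,2}$. The control $\bar u=0$ is still balanced in no direction, and it still satisfies the Maximum Principle. Its multipliers are $p\equiv(0,0,-\lambda)$ with $\lambda>0$, since {\bf iv)} forces $p\cdot g_1=p\cdot g_2=0$. They give $p\cdot[g_1,g_2]=\lambda\ne0$. By Theorem \ref{direct} and Proposition \ref{threshold}, $\bar u$ is not a local minimizer, however large $M$ is.

\section{Variations}\label{var}

\subsection{Variation builders}

We begin with three elementary facts. First, $|\A(\Gamma)|\le C\D(\Gamma)^{1/2}$ for all $K$-builders, so
\begin{equation}\label{small}
\D(\Gamma_k)=o(|\A(\Gamma_k)|)\quad\Longrightarrow\quad\A(\Gamma_k)\to0.
\end{equation}
Second, if $\D(\Gamma)\le\delta\le1$, then $y(t)=\Gamma(t)-t\Gamma(1)$ is a loop on $[0,1]$ with $|\A(y)-\A(\Gamma)|\le C\delta$ and
\begin{equation}\label{closed}
\dot y\in K^\delta\ \text{a.e.},\qquad\int_0^1|y|^2\le4\delta.
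\end{equation}
Third, let $y$ be a loop on $[0,T]$ with velocities in a body $K'$, and let $0\le b\le1$ be measurable. By convexity and the identity $-\int b\dot y=\int(1-b)\dot y$,
\begin{equation}\label{twosided}
\int b\dot y\in\Big(\int b\Big)K',\qquad-\int b\dot y\in TK'.\qquad\text{In particular, }\pm y(t)\in TK'.
\end{equation}

We shall use the colourful Carath\'eodory theorem \cite{Barany}: \emph{if a point lies in the convex hull of each of $N+1$ sets $X_0,\dots,X_N\subset\R^N$, then it is a convex combination of points $x_0\in X_0,\dots,x_N\in X_N$.}

\begin{lemma}\label{transplant}
Let $\Omega:[0,T]\to\operatorname{Lin}(\Lambda^2\R^m,\R^n)$ be continuous. For $l=1,\dots,d$, let $K_l$ be a body, $S_l\subset[0,T]$ a measurable set, and $t_l\in(0,T)$ a density point of $S_l$. There is a constant $C$ with the following property. If $0<\delta\le1$ and the loops $y_l$ satisfy \eqref{closed} with $K=K_l$, then there are loops $Y_l$ on $[0,T]$, carried by $S_l$ and with pairwise disjoint supports, such that
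\[
\dot Y_l\in CK_l^\delta\ \text{a.e.},\qquad\|Y_l\|_2^2\le C\delta,\qquad\frac12\int_0^T\Omega(t)(Y_l\wedge\dot Y_l)\,dt=\Omega(t_l)\A(y_l).
\]
\end{lemma}

\begin{proof}
Fix $l$, and write $K,S,y$ for $K_l,S_l,y_l$. Let $S^*$ be the set of density points of $S$ in $(0,T)$, and put $\sigma(t)=|S\cap[0,t]|$. A \emph{bump} is a nonnegative scalar loop $b$ carried by $S$ with $\int_Sb^2=1$. Composing a tent function with $\sigma$, we find a bump supported in any given neighbourhood of a point of $S^*$.

Let $\mathcal X$ be the finite-dimensional space spanned by the entries of $\Omega|_{S^*}$. Choose points of $S^*$ whose evaluations form a basis of the dual of $\mathcal X$. If the bumps $b_i$ are supported close enough to these points, the functionals $\varphi\mapsto\int_Sb_i^2\varphi$ also form a basis. So evaluation at $t_l$ is a linear combination of them, with coefficients $c_i$. Take the bumps with disjoint supports, and put $\chi_\pm=\sum_{\pm c_i>0}|c_i|^{1/2}b_i$. Then
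\begin{equation}\label{moments}
\int_S(\chi_+^2-\chi_-^2)\,\Omega\,dt=\Omega(t_l).
\end{equation}
The set $S^*$ has no isolated points. We can therefore construct $n+2$ such pairs $\chi_{j,\pm}$, $j=0,\dots,n+1$, for each $l$, with all the supports pairwise disjoint. These choices do not depend on $\delta$ or $y$.

Extend $y$ with period $1$, and put $\check y(t)=-y(-t)$. The loop $\check y$ satisfies \eqref{closed} and has area $-\A(y)$. For $\theta\in[0,1]$ define
\[
z_{j,\theta}(t)=\chi_{j,+}(t)\,y(\sigma(t)+\theta)+\chi_{j,-}(t)\,\check y(\sigma(t)+\theta).
\]
This loop is carried by $S$. Its velocity lies in $CK^\delta$, because $\chi_{j,\pm}\ge0$, $\dot y\in K^\delta$, and $\pm y\in K^\delta$ by \eqref{twosided}. The derivatives of $\chi_{j,\pm}$ drop out of $z_{j,\theta}\wedge\dot z_{j,\theta}$. Thus Fubini's theorem and \eqref{moments} give
\[
\int_0^1\Big(\frac12\int_0^T\Omega(z_{j,\theta}\wedge\dot z_{j,\theta})\,dt\Big)d\theta=\Omega(t_l)\A(y),\qquad\int_0^1\|z_{j,\theta}\|_2^2\,d\theta\le C\delta.
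\]
In finite dimension, the mean of a function lies in the convex hull of its range. So the point $(\Omega(t_l)\A(y),C\delta)\in\R^{n+1}$ lies in the convex hull of each of the sets
\[
X_j=\Big\{\Big(\frac12\int_0^T\Omega(z_{j,\theta}\wedge\dot z_{j,\theta})\,dt,\ r\Big):\ \theta\in[0,1],\ r\ge\|z_{j,\theta}\|_2^2\Big\}.
\]
The colourful theorem writes it as a convex combination, with weights $\pi_j$, of points of $X_j$ with parameters $\theta_j$. Since the supports are disjoint, $Y_l=\sum_j\sqrt{\pi_j}\,z_{j,\theta_j}$ has the required properties.
\end{proof}

\subsection{Control variations}

Fix a process $(\bar u,\bar x)$ and a scale $\rho$. Let $\Phi_t$ be the flow of $\dot x=F_t(x)$ from time $T$ to time $t$, defined near $q_0=\bar x(T)$. Put
\[
h_w(t,q)=D\Phi_t(q)^{-1}g_w(\Phi_t(q)).
\]
This field and its first two $q$-derivatives are Lipschitz in $t$. Its partial derivative $h'_w=\partial_th_w$ is the pull-back of $[F_t,g_w]$ by $\Phi_t$. When $q$ is omitted it equals $q_0$. Define
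\[
\Omega(t)(v\wedge w)=[h_v,h_w](t),\qquad R(t,w)=-\tfrac12[h_w,h'_w](t).
\]
The linear map $\Omega(t)$ is Lipschitz in $t$. The quadratic map $R(t,\cdot)$ has bounded measurable coefficients.

\begin{definition}
The \emph{variation vectors} are the following elements of $\R^n$, where $K$ ranges over all bodies:
\begin{itemize}
\item[(a)] $\int_0^Th_{u(t)-\bar u(t)}(t)\,dt$, where $u$ is a $U$-valued control;
\item[(b)] $\Omega(t)B$, where $B\in\G_\rho(K)$ and $t\in(0,T)$ is a density point of $S_K$;
\item[(c)] $\int_SR(t,w)\,dt$, where $w\in\F_\rho(K)$ and $S\subset S_K$ has positive measure.
\end{itemize}
\end{definition}

\begin{theorem}\label{variations}
Let $V_1,\dots,V_d$ be variation vectors and let $M>0$. There are positive numbers $\eps_k\to0$ and, for large $k$, $U$-valued controls $u_{k,s}$ which depend $L^1$-continuously on $s\in[0,M]^d$ and whose trajectories $x_{k,s}$ satisfy, uniformly in $s$,
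\[
\|u_{k,s}-\bar u\|_1\to0,\qquad x_{k,s}(T)=\bar x(T)+\eps_k\sum_{l=1}^ds_lV_l+o(\eps_k).
\]
\end{theorem}

The proof is given in Section \ref{proofvar}.

\section{Approximation of solutions}

The following lemma is a form of Goh's transformation. We include the proof because we need a remainder measured by the $L^2$ norm of the primitive of the variation.

\begin{lemma}\label{expansion}
Let $y$ be a loop on $[0,T]$, let $e\in L^\infty([0,T],\R^m)$, and suppose that $\eta=\|\dot y\|_\infty+\|e\|_\infty$ is small. Put $Z(t)=\int_0^th'_{y(s)}(s)\,ds$. The trajectory $x$ of the $\R^m$-valued control $\bar u+\dot y+e$ satisfies
\[
x(T)-q_0=\int_0^T\Big(h_{\dot y+e}+\tfrac12\Omega(y\wedge\dot y)+R(t,y)\Big)dt+O\big(\|y\|_2\|Z\|_\infty+\eta\|y\|_2^2+\eta\|e\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Write $x(t)=\Phi_t(q(t))$. Then $\dot q=h_{\dot y+e}(t,q)$, $q(0)=q_0$, $q(T)=x(T)$, and $q-q_0=O(\eta)$. By Gronwall's lemma, the presence of $e$ changes $q$ by $O(\|e\|_\infty)$. It therefore changes $\dot q$ by $h_e+O(\eta\|e\|_\infty)$, and we may assume $e=0$.

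Put $\xi=q-q_0$. The maps $t\mapsto h_{\mathbf e_i}(t,q(t))$ are uniformly Lipschitz, so an integration by parts gives $|\xi(t)|\le C(|y(t)|+\|y\|_2)$. By Taylor's formula,
\[
\xi(T)=\int h_{\dot y}+\int Dh_{\dot y}\,\xi+O(\eta\|y\|_2^2).
\]
Since $\int_0^th_{\dot y}=h_y-Z$, we have $\xi=h_y-Z+r$, with $r(0)=0$ and $|\dot r|\le C\eta|\xi|$. Three integrations by parts give
\begin{align*}
\int Dh_{\dot y}\,r&=-\int\big(Dh'_y\,r+Dh_y\,\dot r\big)=O(\eta\|y\|_2^2),\\
\int Dh_{\dot y}\,h_y&=\frac12\int[h_y,h_{\dot y}]-\frac12\int\big(Dh'_y\,h_y+Dh_y\,h'_y\big),\\
-\int Dh_{\dot y}\,Z&=\int Dh_y\,h'_y+\int Dh'_y\,Z.
\end{align*}
The last two lines add up to $\frac12\int[h_y,h_{\dot y}]-\frac12\int[h_y,h'_y]+O(\|y\|_2\|Z\|_\infty)$.
\end{proof}

\section{Proof of Theorem \ref{variations}}\label{proofvar}

Attach the index $l$ to the data defining $V_l$, and put $S_l=S_{K_l}$ for vectors of type (b). Choose $0<\delta_k=o(\rho_k)$ which bounds the finitely many $o(\rho_k)$ terms that Definition \ref{defG} provides for these data. Choose integers $N_k\to\infty$ so slowly that
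\[
\eps_k:=\rho_k/N_k^4\quad\text{satisfies}\quad\delta_k=o(\eps_k).
\]
We mostly omit the index $k$. All estimates are uniform in $s$.

\medskip\noindent\textbf{Step 1: loops of type (b).} Close the builders as in \eqref{closed}, apply Lemma \ref{transplant}, and put $y_l=N^{-2}Y_l$. These loops have disjoint supports, and
\begin{equation}\label{typeb}
\|y_l\|_2=o(\sqrt\eps/N^2),\qquad\frac12\int\Omega(y_l\wedge\dot y_l)=\eps V_l+o(\eps).
\end{equation}

\noindent\textbf{Step 2: loops of type (c).} Divide $[0,T]$ into $dN$ equal intervals, and assign them cyclically to the indexes $1,\dots,d$. Let $l$ be of type (c). On each interval $J=[a,b]$ assigned to $l$ with $|S_l\cap J|\ge|J|/2$, put
\[
\zeta_l(t)=\sqrt{2d}\,\sin\Big(2\pi\frac{|S_l\cap[a,t]|}{|S_l\cap J|}\Big),
\]
and put $\zeta_l=0$ elsewhere. Then $\zeta_l$ is carried by $S_l$, $|\dot\zeta_l|\le CN$, and $\zeta_l\zeta_{l'}=0$ for $l\ne l'$.

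Let $\zeta_l^0$ be the periodic function obtained in the same way with $[0,T]$ in place of $S_l$. It has mean $0$ and mean square $1$. By Lebesgue's density theorem, $\zeta_l-\mathbf 1_{S_l}\zeta_l^0\to0$ a.e. Hence $\zeta_l\rightharpoonup0$ and $\zeta_l^2\rightharpoonup\mathbf 1_{S_l}$ weakly$^*$ in $L^\infty$. Put $y_l=\sqrt\eps\,\zeta_l\,w_{l,k}$, where $w_{l,k}\to w_l$ and $\pm\sqrt{\rho_k}\,w_{l,k}\in K_l^\delta$.

For both types (b) and (c), the loop $y_l$ is now carried by $S_l$, and
\begin{equation}\label{both}
\dot y_l\in(C/N)K_l^\delta\ \text{a.e.},\qquad y_l/\sqrt\eps\rightharpoonup0\ \text{in }L^2.
\end{equation}

\noindent\textbf{Step 3: removing the first order term.} Let $l$ be of type (b) or (c). Consider the subspace of $L^2(S_l)$ spanned by $1$ and the components of $h_{\mathbf e_1},\dots,h_{\mathbf e_m}$. From these Lipschitz functions select a basis $b_0=1,b_1,\dots,b_r$. Let $\varphi_0,\dots,\varphi_r$ be the dual basis in the same subspace, extended by zero outside $S_l$. Put
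\[
c_l(t)=\sum_{i=1}^r\mu_i\int_0^t\varphi_i,\qquad\mu_i=\int b_i\dot y_l=-\int\dot b_i\,y_l.
\]
Since $\int\varphi_i=0$ for $i\ge1$, $c_l$ is a loop carried by $S_l$. By construction $\int b_i(\dot y_l-\dot c_l)=0$ for all $i$, so $\int h_{\dot y_l-\dot c_l}=0$. By \eqref{both} and \eqref{twosided}, $\mu_i=o(\sqrt\eps)$ and $\pm\mu_i\in(C/N)K_l^\delta$. Therefore, for some constant $C_1$,
\begin{equation}\label{corr}
\|\dot c_l\|_\infty=o(\sqrt\eps),\qquad\dot y_l-\dot c_l\in(C_1/N)K_l^\delta\ \text{a.e.}
\end{equation}

\noindent\textbf{Step 4: the end-point.} Put $y=\sum_{\rm(b),(c)}\sqrt{s_l}\,(y_l-c_l)$. Then $\int h_{\dot y}=0$, $\|\dot y\|_\infty\to0$ and $\|y\|_2=O(\sqrt\eps)$. The functions $Z/\sqrt\eps$ are equicontinuous and tend to zero pointwise by \eqref{both} and \eqref{corr}, so $\|Z\|_\infty=o(\sqrt\eps)$. Moreover $y/\sqrt\eps-\sum_{\rm(c)}\sqrt{s_l}\,\zeta_lw_l\to0$ in $L^2$, whence
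\[
\int R(t,y)\,dt=\eps\sum_{\rm(c)}s_lV_l+o(\eps).
\]

For any two loops $z_1,z_2$, both $\int\Omega(z_1\wedge\dot z_2)$ and $\int\Omega(z_2\wedge\dot z_1)$ are bounded by $C\|z_1\|_2\|\dot z_2\|_2$; for the second one, integrate by parts. Now expand $\int\Omega(y\wedge\dot y)$. The terms containing some $c_l$ are $o(\eps)$ by \eqref{corr}. The terms mixing types (b) and (c) are $o(\sqrt\eps/N^2)\,O(N\sqrt\eps)=o(\eps)$. The terms with two loops of type (c) vanish, and so do those with two different loops of type (b). By \eqref{typeb},
\[
\frac12\int\Omega(y\wedge\dot y)=\eps\sum_{\rm(b)}s_lV_l+o(\eps).
\]

Let $v_l(t)$ be the point of $K_l$ nearest to $(N/C_1)(\dot y_l-\dot c_l)(t)$. It vanishes outside $S_l$, so $\bar u+v_l$ takes values in $\cco U$. Define
\begin{equation}\label{relaxed}
\tilde u_s=\bar u+\frac{C_1}N\sum_{\rm(b),(c)}\sqrt{s_l}\,v_l+\eps\sum_{\rm(a)}s_l(u_l-\bar u).
\end{equation}
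By \eqref{corr}, $\tilde u_s=\bar u+\dot y+e$ with $e=\eps\sum_{\rm(a)}s_l(u_l-\bar u)+O(\delta)$ in $L^\infty$. By Lemma \ref{expansion}, the end-point of $\tilde u_s$ is $q_0+\eps\sum_ls_lV_l+o(\eps)$.

\medskip\noindent\textbf{Step 5: returning to $U$.} For large $k$, \eqref{relaxed} is a convex combination of $\bar u$ and of $d$ controls with values in $\cco U$ that do not depend on $s$. The weights are continuous in $s$, and the weight of $\bar u$ tends to $1$.

Each of the $d$ controls is a uniform limit of simple functions with values in $\operatorname{co}U$. Such a function is a convex combination, with constant weights, of $U$-valued simple functions. So, at the price of an error $o(\eps)$ in the end-point, we may assume that $\tilde u_s=\sum_{j=0}^r\pi_j(s)\hat u_j$. Here the $\hat u_j$ are $U$-valued, $\hat u_0=\bar u$, the weights $\pi_j$ are continuous, and $\pi_0\to1$.

We conclude by the standard chattering construction \cite{Gam}. Divide $[0,T]$ into equal intervals, and on each of them use $\hat u_0,\dots,\hat u_r$ in turn, for the fractions $\pi_0(s),\dots,\pi_r(s)$ of its length. The resulting control is $U$-valued and $L^1$-continuous in $s$, and its $L^1$ distance from $\bar u$ is at most $(1-\pi_0(s))\,T\operatorname{diam}U$. For fixed $k$, as the mesh tends to zero, it converges weakly$^*$ to $\tilde u_s$ and its trajectory converges uniformly, both uniformly in $s$. Let $u_{k,s}$ be this control, for a mesh so fine that the end-point changes by at most $\eps_k/k$. \qed

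\section{Proofs of Theorems \ref{direct} and \ref{converse}}\label{proofmain}

\subsection{Set separation}

Let $\mathcal K\subset\R^n\times\R$ be the convex cone generated by $(0,1)$, by the vectors $(-c,0)$ with $c\in\mathcal C$, and by the vectors $(V,\nabla\Psi(q_0)\cdot V)$ with $V$ a variation vector. We claim that $\mathcal K\ne\R^{n+1}$.

Suppose otherwise, and take a simplex $\Delta$ with $z_*=(0,-1)$ in its interior. Represent its vertices as elements of $\mathcal K$ and interpolate. This gives variation vectors $V_1,\dots,V_d$ and affine maps $s_l(z)\ge0$, $\gamma(z)\in\mathcal C_0$, $a(z)\ge0$ on $\Delta$ such that
\[
z=\sum_ls_l(z)\big(V_l,\nabla\Psi(q_0)\cdot V_l\big)-(\ell\gamma(z),0)+(0,a(z)).
\]
By Theorem \ref{variations}, the continuous maps
\[
G_k(z)=\frac1{\eps_k}\Big(x_{k,s(z)}(T)-\Theta(\eps_k\gamma(z)),\ \Psi(x_{k,s(z)}(T))-\Psi(q_0)+\eps_ka(z)\Big)
\]
converge uniformly to the identity of $\Delta$. For large $k$, Brouwer's theorem applied to $z\mapsto z_*+z-G_k(z)$ gives a solution of $G_k(z)=z_*$. The corresponding process is feasible and has cost at most $\Psi(q_0)-\eps_k$. Its control tends to $\bar u$ in $L^1$, which contradicts local minimality. The claim follows.

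Hence some nonzero covector $(-\xi,-\lambda)$ is nonpositive on $\mathcal K$. This means that $\lambda\ge0$, that $\xi\in\mathcal C^\circ$, and that $p_T=-\xi-\lambda\nabla\Psi(q_0)$ is nonpositive on all variation vectors. Put $p(t)=p_T\,D\Phi_t(q_0)^{-1}$. Then {\bf i)}--{\bf iii)} hold. With the fields $g$ and their brackets evaluated at $\bar x(t)$, we have
\[
p_T\cdot h_w=p(t)\cdot g_w,\qquad p_T\cdot\Omega(t)B=p(t)\cdot[g,g]_B,\qquad p_T\cdot R(t,w)=-\tfrac12\,p(t)\cdot[g_w,[F_t,g_w]].
\]
The vectors of type (a) give {\bf iv)}: use the controls that equal a point of a countable dense subset of $U$ on an arbitrary measurable set, and equal $\bar u$ elsewhere. The vectors of type (b) give {\bf v)}, because $\G_\rho(K)$ is symmetric. The vectors of type (c) give {\bf vi)} a.e.\ for all $w$ in a countable dense subset of $\F_\rho(K)$, and then for all $w\in\F_\rho(K)$ by continuity. Theorem \ref{direct} is proved. \qed

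\subsection{The counterexamples}

In the problems below, $T=1$, the initial state is $0$, and one component $y\in\R^m$ of the state satisfies $\dot y=u-u_0$. Thus $y$ is always a $K$-builder.

\medskip\noindent\textbf{The Goh condition.} Let $B\notin\G(K)$ with $|B|=1$, and write $A^\perp=A-\langle B,A\rangle B$. There is $M>0$ such that
\begin{equation}\label{iso}
\langle B,\A(\Gamma)\rangle\le M\big(|\A(\Gamma)^\perp|+\D(\Gamma)\big)\qquad\text{for all $K$-builders }\Gamma.
\end{equation}
Otherwise, builders $\Gamma_k$ violating \eqref{iso} with $M=k$ would show that $B\in\G_\rho(K)$ for $\rho_k=\langle B,\A(\Gamma_k)\rangle$, which is a scale by \eqref{small}.

On $\R^m\times\Lambda^2\R^m\times\R$ consider the system
\begin{equation}\label{model}
\dot y=u-u_0,\qquad\dot A=\tfrac12\,y\wedge(u-u_0),\qquad\dot z=|y|^2,
\end{equation}
for which $[g,g]_B=(0,B,0)$. Take
\[
\Psi=-\langle B,A\rangle,\qquad\mathfrak T=\big\{\langle B,A\rangle\ge2M(|A^\perp|+|y|+|z|)\big\}.
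\]
By \eqref{iso}, every feasible process ends at $0$, so $\bar u\equiv u_0$ is a global minimizer. A multiplier has $p(1)=-\lambda\nabla\Psi-\xi$, with $\xi\in\mathfrak T^\circ$ and $(\xi,\lambda)\ne0$, and its $A$-component is constant. Since $(0,B,0)$ is interior to $\mathfrak T$,
\[
p(t)\cdot[g,g]_B=\lambda-\xi\cdot(0,B,0)>0.
\]

\noindent\textbf{A normal problem when $m\le3$.} Here we use Proposition \ref{flat}, whose proof is independent of the present section. We first find a bivector $\omega$ with $\langle\omega,B\rangle\ne0$ and a constant $M>0$ with $\langle\omega,\A(\Gamma)\rangle\le M\D(\Gamma)$ for all builders. If $\G(K)=\{0\}$, then $|\A|\le M\D$ by \eqref{small} and the compactness of the unit sphere, and we take $\omega=B$. Otherwise $\G(K)=\Lambda^2L_K$, because $m\le3$, and we take for $\omega$ the component of $B$ orthogonal to $\Lambda^2L_K$.

Use the system \eqref{model} with
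\[
\Psi=M(z+\nu_K\cdot y)-\langle\omega,A\rangle,\qquad\mathfrak T=\{y\in L_K^\perp\}.
\]
A feasible process has $y(1)\in K\cap L_K^\perp$, so $|y(1)|\le\nu_K\cdot y(1)$ by \eqref{nu}. Its cost is therefore nonnegative. If a multiplier had $\lambda=0$, it would be a constant $p=(p_y,0,0)$ with $p_y\in L_K$. By {\bf iv)}, $p_y$ would be nonpositive on $K$, hence on $L_K$, hence zero. So $\lambda>0$, and $p\cdot[g,g]_B=\lambda\langle\omega,B\rangle\ne0$.

\medskip\noindent\textbf{The Legendre--Clebsch condition.} Let $w\notin\F(K)$ with $|w|=1$, and write $y^\perp=y-(w\cdot y)w$. There is $M>0$ such that
\begin{equation}\label{LCineq}
(w\cdot y)^2\le M\big(|y^\perp|^2+d_K(-y)\big)\qquad\forall y\in K.
\end{equation}
Otherwise, let $y_k\in K$ violate this with $M=k^2$, and put $w_k=y_k/(w\cdot y_k)$ and $\rho_k=(w\cdot y_k)^2/k^2$. Then $w_k\to w$, $\rho_k\to0$, and the points $\pm\sqrt{\rho_k}\,w_k$ are $y_k/k\in K$ and $-y_k/k$. By convexity $d_K(-y_k/k)\le d_K(-y_k)/k\le\rho_k/k$, so $w\in\F(K)$, a contradiction.

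Consider the problem
\[
\dot y=u-u_0,\qquad\dot z=M|y^\perp|^2-(w\cdot y)^2,\qquad\Psi=z+M\nu_K\cdot y,\qquad\mathfrak T=\{y\in L_K^\perp\}.
\]
Both $y(t)$ and $y(1)-y(t)$ lie in $K$, so $d_K(-y(t))\le|y(1)|$. By \eqref{LCineq}, $z(1)\ge-M|y(1)|$, and feasible processes have nonnegative cost. As before, every multiplier has $\lambda>0$. Finally $[g_w,[F_t,g_w]]=(0,2)$, and its product with $p$ is $-2\lambda<0$. Theorem \ref{converse} is proved. \qed

\section{Proofs of the geometric criteria}\label{geometry}

\subsection{Proof of Proposition \ref{flat}}

(a) The inclusion $E\subset\F_\rho(K)$ is immediate. Given $B\in\Lambda^2E$, concatenate parallelograms to obtain a loop $\gamma:[0,1]\to E$ with area $B$, and extend it periodically. For an integer $N$, the loop $y_k(t)=\sqrt{\rho_k/N}\,\gamma(Nt)$ has area $\rho_kB$, and $\int|y_k|^2\le C\rho_k/N$. For fixed $N$ we have $\|d_K(\dot y_k)\|_\infty=o(\rho_k)$, and this remains true if $N=N_k\to\infty$ slowly enough. Projecting $\dot y_k$ onto $K$ gives the required builders.

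(b) Use orthonormal coordinates adapted to $E$. If $\mathbf e_j\perp E$, then $\int|\dot\Gamma^j|^2\le\nu\cdot\Gamma(1)\le C\D(\Gamma)$. By the Cauchy--Schwarz inequality, for every $i$,
\[
|\A(\Gamma)^{ij}|=\Big|\int\Gamma^i\dot\Gamma^j-\tfrac12\Gamma^i(1)\Gamma^j(1)\Big|\le C\D(\Gamma).
\]
This proves the first two assertions. If $w\in\F_\rho(K)$, choose $v_k^\pm\in K$ with $v_k^\pm=\pm\sqrt{\rho_k}\,w_k+o(\rho_k)$. Then $\dist(v_k^+,E)^2\le\nu\cdot(v_k^++v_k^-)=o(\rho_k)$, so $w\in E$. \qed

\subsection{Proof of Theorem \ref{triangle}}

Given $v,w\in K$ and $\tau\in(0,1]$, let $z$ be the point of $K$ nearest to $-\tau(v+w)$. Let $\Gamma$ have the velocities $v$, $w$, $z$ for the times $\tau/3$, $\tau/3$, $1/3$, and then stay at rest. We have $|\Gamma(1)|=\frac13d_K(-\tau(v+w))$ and $|z|\le\tau|v+w|$. Thus $\D(\Gamma)$ is at most a constant times the numerator in \eqref{T}, while
\[
\A(\Gamma)=\tfrac1{18}\tau^2\,v\wedge w+O(|\Gamma(1)|).
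\]
Together with \eqref{small}, this proves that \eqref{T} is sufficient, as well as the last assertion of the theorem.

Suppose now that \eqref{T} cannot be achieved, and that $m\ge2$. Then the quotient in \eqref{T} is bounded below by a positive constant. It follows that, for $\delta,\tau\in(0,1]$,
\begin{equation}\label{star}
P\in\tau K^\delta,\quad Q-P\in\tau K^\delta\quad\Longrightarrow\quad|P\wedge Q|\le C\big(\tau|P|^2+|Q|^2+d_K(-Q)+\tau\delta\big).
\end{equation}
Indeed, $P=\tau v+O(\tau\delta)$ and $Q=\tau(v+w)+O(\tau\delta)$ for some $v,w\in K$. We shall prove that every loop $y$ satisfying \eqref{closed} has $|\A(y)|\le C\delta$, with $C$ independent of $\delta$. This gives $\G(K)=\{0\}$.

\medskip\noindent\textbf{Step 1: the loop is long in at most one direction.} The set $W=K^\delta\cap(-K^\delta)$ is convex and symmetric, with nonempty interior. By John's theorem there are orthonormal coordinates and numbers $a_1\ge\dots\ge a_m>0$ such that the norm $\|x\|_*=(\sum_i|x^i|^2/a_i^2)^{1/2}$ satisfies
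\[
\{\|x\|_*\le1\}\subset W\subset\{\|x\|_*\le\sqrt m\}.
\]
By \eqref{twosided}, the integral of $\dot y$ over any measurable set lies in $W$. Taking the sets $\{\dot y^i>0\}$, we get $\int|\dot y^i|\le2\sqrt m\,a_i$. Hence
\begin{equation}\label{length}
\int_0^1\|\dot y\|_*\,dt\le C.
\end{equation}
Apply \eqref{star} to $P=\frac12\tau a_2\mathbf e_1$ and $Q=\frac12\tau^{3/2}a_2\mathbf e_2$. It gives $\tau^{5/2}a_2^2\le C(\tau^3a_2^2+\delta)$. Choosing a small fixed $\tau$, we obtain $a_2^2\le C\delta$. Since $d_K$ is convex, vanishes at $0$ and is at most $\delta$ on $W$, we deduce
\begin{equation}\label{short}
Q\perp\mathbf e_1,\quad\|Q\|_*\le1\quad\Longrightarrow\quad|Q|^2+d_K(-Q)\le C\delta\|Q\|_*.
\end{equation}

Write $y=y^1\mathbf e_1+\hat y$ with $\hat y\perp\mathbf e_1$. By \eqref{length}, the loop $\hat y$ has length at most $C\sqrt\delta$. Consequently
\[
\A(y)=\mathbf e_1\wedge\int y^1\dot y+O(\delta).
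\]
Note that $\int\varphi(y^1)\dot y^1=0$ for every bounded Borel function $\varphi$. It suffices to bound $I=\int\max(y^1,0)\,\dot y$, because the negative part is treated by replacing $y(t)$ with $-y(1-t)$. Put $r=\max y^1$. If $r^2\le\delta$, then $|I|\le Cr\sqrt\delta\le C\delta$. So we assume $r^2>\delta$.

\medskip\noindent\textbf{Step 2: the highest excursion.} Choose $t_-<t_0<t_+$ with $y^1(t_0)=r$, $y^1(t_\pm)=r/2$, and $y^1\ge r/2$ on $[t_-,t_+]$. Put
\[
\sigma=t_+-t_-,\qquad P=y(t_0)-y(t_-),\qquad D=y(t_+)-y(t_-).
\]
By \eqref{closed}, $\sigma r^2\le16\delta$, and both $P$ and $D-P$ lie in $\sigma K^\delta$. Also $P^1=r/2$ and $|P|\le Cr$. Finally $D\in W$ and $D\perp\mathbf e_1$, so $|D|^2+d_K(-D)\le C\delta$. By \eqref{star},
\begin{equation}\label{top}
\tfrac12\,r|D|\le|P\wedge D|\le C\delta.
\end{equation}

\noindent\textbf{Step 3: one triangle for each level.} For $j\ge0$ put
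\[
E_j=\{t:\ 2^{-j-1}r<y^1(t)\le2^{-j}r\},\qquad D_j=\frac{2^j}r\int_{E_j}y^1\dot y\,dt.
\]
Then $I=\sum_j2^{-j}rD_j$ and $D_j\perp\mathbf e_1$. By \eqref{twosided} and \eqref{length}, $D_j\in|E_j|K^\delta$ and $\sum_j\|D_j\|_*\le C$. Define
\[
P_j=\kappa2^{-j}P,\qquad Q_j=\kappa(2^{-j}D+D_j),\qquad\tau_j=\kappa(2^{-j}\sigma+|E_j|),
\]
where $\kappa>0$ depends only on $m$ and is so small that $\tau_j\le1$ and $\|Q_j\|_*\le1$. By convexity, $P_j$ and $Q_j-P_j$ lie in $\tau_jK^\delta$. Furthermore $\sum_j\tau_j\le C$, $\sum_j\|Q_j\|_*\le C$, and
\[
\sum_j\tau_j|P_j|^2\le C\Big(\sigma r^2+\int|y^1|^2\Big)\le C\delta.
\]
Summing \eqref{star} over $j$ and using \eqref{short}, we obtain
\[
\sum_j2^{-j}r\,|2^{-j}D+D_j|\le C\sum_j|P_j\wedge Q_j|\le C\delta.
\]
Together with \eqref{top}, this gives $|I|\le C\delta$. \qed

\subsection{Proof of Proposition \ref{threshold}}

Here $L_K=\R^2\times\{0\}$, so $\G(K)\subset\R\,\mathbf e_1\wedge\mathbf e_2$. The inequality $(\alpha-1)(2\beta-3)>1$ is equivalent to $\beta(\alpha-1)>3\alpha/2-1$.

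Assume \eqref{hyp}. Choose $0<\eta<\alpha/2-1$ so small that $\beta(\alpha-1-\eta)>3\alpha/2-1$. For $a\downarrow0$ take
\[
b=a^{\alpha/2-\eta},\qquad v=(a,0,a^\alpha),\qquad w=(-a,b,a^\alpha),\qquad\tau=a^{\alpha/2-1}.
\]
The denominator in \eqref{T} is asymptotic to $\tau^2ab=a^{3\alpha/2-1-\eta}$. In the numerator, $\tau^3|v|^2\sim a^{3\alpha/2-1}$, $\tau^2|v+w|^2\sim\tau^2b^2=o(\tau^2ab)$, and
\[
d_K(-\tau(v+w))\le2\tau a^\alpha+(\tau b)^\beta=O(a^{3\alpha/2-1}).
\]
So \eqref{T} holds, and $\G(K)\ne\{0\}$.

Assume that \eqref{hyp} fails, and let $\Gamma$ be a builder with $\D(\Gamma)=\delta\le1$. Integrating the inequality that defines $K$ gives
\[
\int|\dot\Gamma^1|^\alpha+\int\max(-\dot\Gamma^2,0)^\beta\le\Gamma^3(1)\le\delta.
\]
Up to $O(\delta^2)$, the area $\A(\Gamma)^{12}$ equals both $\int\Gamma^1\dot\Gamma^2$ and $-\int\Gamma^2\dot\Gamma^1$. If $\alpha\le2$, then $\int|\dot\Gamma^1|^2\le\delta$, and the second expression is at most $\delta$ in absolute value. If instead $\beta(\alpha-1)\le3\alpha/2-1$, put $s=3-2/\alpha$, so that $1/s+1/\beta\ge1$. By H\"older's inequality,
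\[
\|\Gamma^1\|_\infty^s\le s\Big(\int|\Gamma^1|^2\Big)^{1-1/\alpha}\Big(\int|\dot\Gamma^1|^\alpha\Big)^{1/\alpha}\le s\delta,\qquad\int|\dot\Gamma^2|\le\delta+2\delta^{1/\beta}.
\]
So the first expression is $O(\delta^{1/s+1/\beta})=O(\delta)$. In both cases $\G(K)=\{0\}$.

Finally, the function $\varphi(u)=u^3-\max(-u^2,0)^\beta$ is locally Lipschitz and nonnegative on $K$. For small $v$, therefore,
\[
|v^2|^\beta=-\varphi(v)-\varphi(-v)\le C\big(d_K(v)+d_K(-v)\big).
\]
If $\beta\le2$, this excludes $\mathbf e_2$ from $\F(K)$. \qed

\begin{remark}[Two open points]
When $m\ge4$, Theorem \ref{triangle} decides whether some nontrivial Goh condition is necessary, but we do not know whether $\G(K)$ always lies in the span of the bivectors produced by triangles. Also, Theorem \ref{direct} gives one multiplier for all the conditions belonging to a common scale, which always include those of Proposition \ref{flat}(a). We do not claim that one multiplier serves for all scales at once.
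\end{remark}

\end{document}
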